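# The large deviations of one bulk eigenvalue determine a convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a β-ensemble, one rate function $\Psi(c,x)$ governs both the eigenvalue of rank $cN$ and the number of eigenvalues to the left of $x$. We ask how much of the ensemble can be read from a single section of $\Psi$. For finite convex confining potentials on the real line we prove that: (i) for any given $c\in(0,1)$, the function $\Psi(c,\cdot)$ determines the potential up to a constant, and hence all of $\Psi$; (ii) if the potentials are also real-analytic, an arbitrarily short piece of the large deviation exponent of a bulk eigenvalue, adjacent to its typical position, determines the potential, $c$ and $\beta$; (iii) for each $x$ inside the semicircle, an infinite-dimensional family of smooth, uniformly convex potentials has exactly the Gaussian rate function $\Psi(\cdot,x)$ for the shifted index number. The main tool is a maximum principle for the harmonic conjugate of the difference of two potentials.

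## 1. Introduction

The Coulomb fluid method takes a confining potential and returns the probabilities of rare spectral events. For Gaussian matrices it has been applied to the extreme eigenvalues [2, 3] and to the index [4]. Pérez Castillo [1] gathered these problems into one function $\Psi(c,x)$, the energy needed to hold a fraction $c$ of the eigenvalues to the left of $x$, and expressed it through elliptic integrals. At fixed $c$ it is the rate function of one ordered eigenvalue. At fixed $x$ it is the rate function of the shifted index number (SIN). Hard walls in other potentials are treated in [5, 6], and recent rigorous work on extreme eigenvalues and eigenvalue counts includes [7, 8, 9].

All these works go from the potential to the rate function. Yet $\Psi$ has two variables and the potential has only one, so one section of $\Psi$ might already contain everything. Can a non-Gaussian ensemble have, say, the Gaussian rate function for its median eigenvalue?

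For independent, identically distributed variables, the law of one order statistic determines the parent law through an explicit formula [10]. Eigenvalues admit no such formula. The typical fluctuations of a bulk eigenvalue see the density at one point only [11, 12], while a large deviation rearranges the whole fluid and moves three free edges. Some partial answers are elementary: the density of states gives the potential on its support, and a polynomial potential can be read from the growth of $\Psi$ at infinity. We know of no earlier uniqueness theorem beyond such observations.

In this work we answer the question for all finite convex confining potentials on the line, with no smoothness assumption and no upper bound on their growth. The two readings of $\Psi$ turn out to differ: one bulk eigenvalue of known rank identifies the potential, and the SIN does not. We compare two fluids at a touching point by a Hopf-type lemma, a classical strategy for free boundaries [13]. The new ingredient is the quantity compared, namely the harmonic conjugate of the difference of the potentials. For the SIN we build an external field from a nested family of supports, adapting an idea of Buyarov and Rakhmanov [14].

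Sect. 2 gives the definitions and results. Sect. 3 describes the constrained fluid and proves the maximum principle. Sect. 4 treats distant barriers, and Sect. 5 completes the uniqueness proof for bulk and extreme eigenvalues. Sect. 6 deals with small deviations and Sect. 7 with the SIN. Sect. 8 lists open questions, and two calculations are left to the appendices.

## 2. Model definitions and results

Let $\mathcal V$ be the set of convex functions $V:\mathbb R\to\mathbb R$ that tend to $+\infty$ at both ends. For $V\in\mathcal V$ and $\beta>0$, consider eigenvalues $\lambda_1<\dots<\lambda_N$ with joint density

$$P(\boldsymbol\lambda)=\frac1Z\,e^{-\beta N\sum_iV(\lambda_i)}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$

The Gaussian ensemble of [1] is $V(\lambda)=\lambda^2/2$. For probability measures $\mu$ define

$$E_V[\mu]=\int V\,d\mu-\frac12\iint\log|\lambda-\lambda'|\,d\mu(\lambda)\,d\mu(\lambda'),$$

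$$F_V(c,x)=\min\{E_V[\mu]:\mu((-\infty,x])=c\},\qquad \Psi_V(c,x)=F_V(c,x)-\min E_V. \tag{1}$$

We use the following standard facts [15, Sect. 2.6], [16]. The functional $E_V$ is strictly convex with compact sublevel sets, and measures of finite energy have no atoms. Hence the minimum in (1) is attained by a unique measure. With $U^\mu(z)=\int\log|z-\lambda|\,d\mu(\lambda)$, any two measures of finite energy satisfy

$$E_V[\nu]-E_V[\mu]\ge\int(V-U^\mu)\,d(\nu-\mu). \tag{2}$$

Since $V$ is convex, the support of the unconstrained minimiser is an interval. We write $c_\star(x)$ for its distribution function. For $0<c\le1$, let $x_\star=x_\star(c)$ be the point of that interval at which $c_\star=c$. It is the leftmost zero of $\Psi_V(c,\cdot)$.

The empirical measure obeys a large deviation principle with speed $\beta N^2$ and rate $E_V-\min E_V$ [15, 17]. So if $k/N\to c\in(0,1)$ and $x<x_\star$, then

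$$\mathrm{Prob}[\lambda_k\le x]=e^{-\beta N^2\Psi_V(c,x)+o(N^2)},$$

and the same holds for $\mathrm{Prob}[\lambda_k\ge x]$ when $x>x_\star$. The case $c=1$ is the left tail of the largest eigenvalue. Our proofs use only definition (1).

**Theorem 1.** *Let $V,W\in\mathcal V$ and $0<c\le1$. Suppose that $\Psi_V(c,x)=\Psi_W(c,x)$ for all $x\in\mathbb R$.*

*(a) If $c<1$, then $W-V$ is constant on $\mathbb R$.*

*(b) If $c=1$, then $W-V$ is constant on $(-\infty,x_\star]$, where $x_\star$ is the common right edge of the two spectra.*

Thus one bulk eigenvalue determines the density of states and the rate function of every other eigenvalue. In particular, each section $0<c<1$ of the function computed in [1] characterises the Gaussian potential within $\mathcal V$. Taking $W(\lambda)=V(-\lambda)$ shows that the median has an even rate function only if $V$ is even. The half-line in (b) cannot be enlarged, since raising $V$ beyond $x_\star$ leaves $\Psi_V(1,\cdot)$ unchanged.

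For analytic potentials much less data suffices, and neither $c$ nor $\beta$ need be known.

**Theorem 2.** *Let $V,W\in\mathcal V$ be real-analytic, $\beta,\beta'>0$ and $c,c'\in(0,1)$. Suppose that $\beta\Psi_V(c,x)=\beta'\Psi_W(c',x)$ on a nonempty open interval having the zero of $\Psi_V(c,\cdot)$ as an endpoint. Then $\beta=\beta'$, $c=c'$, and $W-V$ is constant.*

Sections in the other direction behave differently.

**Theorem 3.** *Let $V(\lambda)=\lambda^2/2$ and $|x|<\sqrt2$. There is an open interval $I$ with the following property. For every $\psi\in C_c^\infty(I)$ and all sufficiently small $\varepsilon$, there is a smooth potential $W=W_{\varepsilon\psi}$ with $\sup|W''-1|=O(\varepsilon)$ and*

$$\Psi_W(c,x)=\Psi_V(c,x)\qquad\text{for all }c\in[0,1].$$

*Distinct functions $\varepsilon\psi$ give potentials that are distinct modulo constants. Their equilibrium measures all have support $[-\sqrt2,\sqrt2]$, and differ from the semicircle law whenever $\varepsilon\psi$ is nonnegative and not identically zero.*

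## 3. Coulomb fluid approach

### 3.1. The saddle-point conditions and the constrained support

There is an absolute constant $C_0>0$ such that, for all real $\lambda,\lambda',s$,

$$\int_0^1\log|\lambda+st-\lambda'|\,dt\ge\log|\lambda-\lambda'|-C_0. \tag{3}$$

Indeed, $\int_0^1\log|t-r|\,dt-\log|r|$ is continuous for $r\ne0$, tends to $+\infty$ at $0$, and tends to $0$ at infinity. So the mean of $U^\mu$ over an interval is at least its value at either endpoint minus $C_0$.

Given $\mu$ and the barrier $x$, let $L$ and $R$ be the supports of the parts of $\mu$ to the left and right of $x$. Put

$$\varphi=V-U^\mu,\qquad \kappa_-=\inf_{\lambda\le x}\varphi(\lambda),\qquad \kappa_+=\inf_{\lambda\ge x}\varphi(\lambda).$$

**Lemma 1.** *Let $V\in\mathcal V$, and let $\mu$ be the minimiser in (1).*

*(a) The measure $\mu$ has compact support, $U^\mu$ is continuous on $\mathbb C$, and*

$$\varphi=\kappa_-\text{ on }L,\qquad \varphi=\kappa_+\text{ on }R. \tag{4}$$

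*Conversely, a probability measure of finite energy and left mass $c$ that satisfies (4) is the minimiser. Moreover, for all $c'\in[0,1]$,*

$$F_V(c',x)\ge F_V(c,x)+(\kappa_--\kappa_+)(c'-c). \tag{5}$$

*(b) Let $0<c\le1$. Then $L$ and $R$ are intervals, with $R$ empty if $c=1$. On each occupied side of the barrier, $\varphi$ is non-increasing to the left of the occupied interval and non-decreasing to its right. If $x\le x_\star$, then $L$ ends at $x$. If $c<1$ and $x\ge x_\star$, then $R$ begins at $x$.*

*(c) If $c>0$, $y\le x$ and $V'\le-m<0$ on $(-\infty,y)$, then $\inf L\ge y-2C_0/m$. The mirror statement holds for $R$ when $c<1$.*

*Proof.* (a) Suppose $c>0$ and fix $\lambda\le x$. Move a small fraction of the left part of $\mu$ to the uniform distribution on $[\lambda-\delta,\lambda]$. By minimality, the mean of $\varphi$ on this interval is at least its mean under the left part of $\mu$. Letting $\delta\to0$, by (3) and Fatou's lemma, gives the same lower bound for $\varphi(\lambda)$. Hence $\varphi=\kappa_-$ almost everywhere for the left part of $\mu$, and on all of $L$ by lower semicontinuity. The right side is treated in the same way.

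The support is compact because $\varphi\to\infty$ at infinity. By (4), $U^\mu$ is continuous on the support, and so on $\mathbb C$ by the continuity principle [16, Ch. II]. The converse and (5) follow from (2).

(b) The function $\varphi$ is strictly convex on each interval disjoint from the support. A gap in $L$ would have $\varphi=\kappa_-$ at both ends and $\varphi<\kappa_-$ inside, which is impossible. The same applies to $R$. Convexity also gives the stated monotonicity.

Suppose that $x\le x_\star$ and that $L$ ends at $b<x$. Then $\varphi$ increases strictly across the gap starting at $b$, so $\kappa_+>\kappa_-$. Inequality (5) with $c'=c_\star(x)$ gives $c_\star(x)\ge c$. Hence $x=x_\star$ and $\mu$ is the unconstrained minimiser. But for that measure $L$ does end at $x_\star$, a contradiction. The statement about $R$ follows by reflection.

(c) Let $a=\inf L<y$. For $t\in[a,y]$ we have $\varphi(t)\ge\varphi(a)$, so $U^\mu(t)\le U^\mu(a)-m(t-a)$. Averaging over $t$ and using (3) gives $m(y-a)/2\le C_0$. ∎

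### 3.2. The force on the barrier

Let $S(z)=\int d\mu(\lambda)/(z-\lambda)$ be the resolvent of the minimiser. The next lemma is a form of the known relation between the work done by a wall and the singularity of the density there (see e.g. [6]).

**Lemma 2.** *The function $\Psi_V(c,\cdot)$ is convex and differentiable. Its derivative $\alpha=\partial_x\Psi_V(c,x)$ satisfies*

$$\alpha=\int V'\,d\mu,\qquad \lim_{y\downarrow0}\,y\,S(x+iy)^2=2i\alpha. \tag{6}$$

*Proof.* The energy is a convex functional of the quantile function $Q$ of $\mu$. The constraint says that $Q\le x$ on $(0,c)$ and $Q\ge x$ on $(c,1)$, which is jointly convex in $(Q,x)$. Hence $F_V(c,\cdot)$ is convex.

The derivative $V'$ is locally bounded and exists outside a countable set, which $\mu$ does not charge. Translating $\mu$ therefore gives

$$F_V(c,x+t)\le F_V(c,x)+t\int V'd\mu+o(t)$$

for both signs of $t$. Together with convexity, this proves differentiability and the first formula.

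For $z=x+iy$ put $v(\lambda)=(\lambda-x)/(z-\lambda)$. Small displacements along the real or imaginary part of $v$ fix the barrier and preserve the constraint. Stationarity gives

$$\int V'v\,d\mu=\frac12\iint\frac{v(\lambda)-v(\lambda')}{\lambda-\lambda'}\,d\mu\,d\mu=\frac12(z-x)S(z)^2. \tag{7}$$

Since $|v|\le1$ and $v(\lambda)\to-1$ for $\lambda\neq x$, the left side tends to $-\alpha$ as $y\downarrow0$. ∎

For $V=\lambda^2/2$, equation (7) is the quadratic resolvent equation of [1]. The auxiliary parameter called $\alpha$ there is therefore $\partial_x\Psi$.

### 3.3. Comparing two fluids: a maximum principle

A section $\Psi(c,\cdot)$ does not directly reveal the jump $\kappa_--\kappa_+$ of the chemical potential at the barrier. It does fix the mass on each side. Mass and potential are conjugate harmonic functions, which suggests working with the conjugate of $f=W-V$.

Let $V,W\in\mathcal V$, so that $f$ is locally Lipschitz. For an interval $J=[p,q]$ define

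$$A(z)=\frac{\sqrt{(z-p)(z-q)}}{\pi}\int_p^q\frac{f(t)\,dt}{(z-t)\sqrt{(t-p)(q-t)}},$$

where the first root behaves as $z$ at infinity. This function is holomorphic off $J$, including at infinity, and extends continuously to the closed upper half-plane. By the Plemelj formulas, $\operatorname{Re}A=f$ on $J$, so $|\operatorname{Re}A|\le\max_J|f|$ everywhere.

The boundary value $h(\lambda)=\operatorname{Im}A(\lambda+i0)$ is continuous and vanishes outside $(p,q)$. Inside,

$$h(\lambda)=\frac1\pi\int_p^q\frac{f(t)-f(\lambda)}{\lambda-t}\sqrt{\frac{(\lambda-p)(q-\lambda)}{(t-p)(q-t)}}\;dt. \tag{8}$$

**Proposition 3.** *Let $0<c\le1$ and suppose that $V$ and $W$ have the same $x_\star$. Let $x\in(p,q)$, with $x\le x_\star$ if $c=1$. Assume that both minimisers at $(c,x)$ are supported in $J$, and that $\partial_x\Psi_V(c,x)=\partial_x\Psi_W(c,x)$. Then $h$ has neither a positive global maximum nor a negative global minimum at $x$.*

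*Proof.* Exchanging $V$ and $W$ changes the sign of $h$, so it is enough to rule out $h(x)=h_{\max}:=\max h>0$.

Let $\mu_V,\mu_W$ be the two minimisers and $H_V,H_W$ their distribution functions. In the upper half-plane set

$$g(z)=\int\log(z-\lambda)\,d(\mu_W-\mu_V)(\lambda),\qquad B=A-g,\qquad u=\operatorname{Im}B.$$

By Lemma 1(a) and the absence of atoms, $B$ is continuous up to the real line and at infinity, where $u=0$. Its boundary values are

$$\operatorname{Re}B=\varphi_W-\varphi_V\ \text{ on }J,\qquad u=h+\pi(H_W-H_V)\ \text{ on }\mathbb R. \tag{9}$$

In particular $u(x)=h_{\max}$, so $u$ is not constant.

*Step 1: $\operatorname{Re}B$ is non-decreasing near every real $\lambda$ with $H_W(\lambda)>H_V(\lambda)$.*

Such a point lies in the interior of $J$ and differs from $x$. If $\lambda<x$, then $H_W(\lambda)>0$ and $H_V(\lambda)<c$, so $\inf L_W<\lambda<\sup L_V$. If $\lambda>x$, then $H_W(\lambda)>c$ and $H_V(\lambda)<1$, so $\inf R_W<\lambda<\sup R_V$. In both cases Lemma 1(b) shows that, near $\lambda$, $\varphi_W$ is non-decreasing and $\varphi_V$ is non-increasing.

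*Step 2: $u\le h_{\max}$ everywhere.*

Otherwise $u$ attains a maximum larger than $h_{\max}$ at a real point $\lambda$. By (9), Step 1 applies there. The Cauchy–Riemann equations and the Poisson formula give

$$\partial_yu(\lambda+iy)=\frac2\pi\int\frac{yt}{(t^2+y^2)^2}\,\big[\operatorname{Re}B(\lambda+t)-\operatorname{Re}B(\lambda)\big]\,dt\ge-Cy,$$

because the integrand is nonnegative for small $|t|$ and $\operatorname{Re}B$ is bounded. Thus $u(\lambda)-u(\lambda+iy)\le Cy^2$.

On the other hand, $u(\lambda)-u$ is positive and harmonic in the half-plane. By Harnack's inequality, its value at $\lambda+iy$ is at least a positive multiple of $y$ for small $y$. This is a contradiction.

*Step 3: the behaviour at the barrier.*

By Lemma 1(b), the two fluids occupy a common interval adjacent to $x$. Say it is $(x-\delta,x)$; the other case is symmetric. There $\operatorname{Re}B$ is constant. By Schwarz reflection and Step 2, $h_{\max}-u$ extends evenly to a positive harmonic function on the disc $|z-x|<\delta$ slit along $[x,x+\delta)$.

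The map $z\mapsto\sqrt{x-z}$ sends this domain to a half-disc, and the ray $x+iy$ to a ray transverse to its diameter. Harnack's inequality in an inscribed disc gives $\eta>0$ such that

$$u(x)-u(x+iy)\ge\eta\sqrt y\qquad\text{for small }y>0. \tag{10}$$

Now we use the equality of the forces. By (6), $yS_V(x+iy)^2$ and $yS_W(x+iy)^2$ have the same limit $2i\alpha$. Both resolvents have negative imaginary part, which selects the same square root when $\alpha\ne0$. Hence $g'(x+iy)=o(y^{-1/2})$, and $g(x+iy)-g(x)=o(\sqrt y)$.

Since $\operatorname{Re}A$ is bounded on the real line and Lipschitz near $x$, we also have $A(x+iy)-A(x)=O(y\log(1/y))$. So $u(x)-u(x+iy)=o(\sqrt y)$, contradicting (10). ∎

## 4. The rate function far from the typical position

Proposition 3 gives no information near the ends of $J$, where the fluids spill out of $J$. We shall place these ends where both potentials are almost linear with the same slope.

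**Lemma 4.** *Under the hypotheses of Theorem 1, $f=W-V$ is bounded on $(-\infty,0]$. If $c<1$, it is bounded on $\mathbb R$.*

*Proof.* For very negative $x$, define $w=w_V(x)>0$ by $V(x-w)=V(x)+1$. By convexity, $w$ stays bounded as $x\to-\infty$. We claim that

$$F_V(c,x)=cV(x)-\frac{c^2}2\log w_V(x)-c(1-c)\log|x|+O(1). \tag{11}$$

For the upper bound, spread mass $c$ uniformly on $[x-w,x]$ and mass $1-c$ uniformly on $[0,1]$.

For the lower bound, write points left of the barrier as $\lambda=x-wt$ with $t\ge0$. Then $V(\lambda)\ge V(x)+(t-1)_+$. For $|x|\geq1$ the distance $|\lambda-\lambda'|$ is at most

- $w(1+t)(1+t')$ if both points are on the left;
- $|x|(1+wt)(1+|\lambda'|)$ if only $\lambda$ is on the left;
- $(1+|\lambda|)(1+|\lambda'|)$ if both are on the right.

Hence $E_V[\mu]$ is at least the sum of the first three terms in (11) and

$$\int_{\lambda\le x}\big[(t-1)_+-\log(1+t)-\log(1+wt)\big]d\mu+\int_{\lambda>x}\big[V-\log(1+|\lambda|)\big]d\mu .$$

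Both integrands are bounded below uniformly in $x$, which proves (11).

Subtracting (11) for the two potentials gives $f=\frac c2\log(w_W/w_V)+O(1)$. So there is $K\ge1$ such that, for all very negative $x$,

$$f(x)>K\ \Rightarrow\ w_W(x)>w_V(x),\qquad f(x)<-K\ \Rightarrow\ w_W(x)<w_V(x).$$

Start at such a point $x_0$ and set $x_{j+1}=x_j-\min\{w_V(x_j),w_W(x_j)\}$. During each step both potentials rise by at most 1, and one of them rises by exactly 1. Thus $x_j\to-\infty$, and $|f-f(x_j)|\le1$ on $[x_{j+1},x_j]$.

If $f(x_j)>K$, it is $V$ that rises by 1, so $f(x_{j+1})\le f(x_j)$. Likewise $f(x_{j+1})\ge f(x_j)$ if $f(x_j)<-K$. Therefore $|f(x_j)|\le\max\{|f(x_0)|,K+1\}$ for all $j$. When $c<1$, reflection gives the bound at $+\infty$. ∎

**Lemma 5.** *Let $V,W\in\mathcal V$, with $W-V$ bounded on $(-\infty,0]$. There are points $y_n\to-\infty$ and numbers $m_n$, bounded below by a positive constant, such that*

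$$\frac{V'(y_n+t/m_n)}{m_n}\to-1,\qquad \frac{W'(y_n+t/m_n)}{m_n}\to-1$$

*locally uniformly in $t\in\mathbb R$. Either one-sided derivative may be used.*

*Proof.* For large $v$, let $\xi(v)$ be the leftmost solution of $V=v$, and let $m(v)=|V'(\xi(v))|$. The function $m$ is non-decreasing. Since $V$ is finite everywhere, $\xi(v)\to-\infty$, which means that $\int^\infty dv/m(v)=\infty$.

Consequently, for each $n$ there is $v_n\ge2n$, as large as we like, with

$$m(v_n+n)\le(1+1/n)\,m(v_n-n).$$

Otherwise $m$ would grow exponentially and the integral would converge.

Put $y_n=\xi(v_n)$ and $m_n=m(v_n)$. Then $V(y_n+t/m_n)-V(y_n)\to-t$ locally uniformly. The corresponding rescalings of $W$ are convex and locally bounded. Each subsequential limit is convex, vanishes at $0$, and stays at bounded distance from $-t$ on $\mathbb R$, so it equals $-t$. Finally, convergence of convex functions to a linear function implies locally uniform convergence of their derivatives. ∎

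## 5. Uniqueness for bulk and extreme eigenvalues

*Proof of Theorem 1.* The two potentials have the same $x_\star$, and the same force $\alpha$ at every $x$. Take $y_n,m_n$ from Lemmas 4 and 5, and put $p_n=y_n-4C_0/m_n$. If $c<1$, choose $y_n'\to+\infty$ and $m_n'$ by the mirror construction, and put $q_n=y_n'+4C_0/m_n'$. If $c=1$, put $q_n=y_n'=x_\star$.

Let $A_n,h_n$ be the functions of Sect. 3.3 for $J_n=[p_n,q_n]$. By Lemma 4, $|f|$ is bounded on $J_n$ uniformly in $n$.

For large $n$, both $V'$ and $W'$ are at most $-m_n/2$ to the left of $y_n$, and the mirror bound holds on the right when $c<1$. By Lemma 1(c), for every $x\in[y_n,y_n']$ both minimisers are supported in $J_n$. Proposition 3 therefore gives

$$\max_{\mathbb R}|h_n|=\max_{[p_n,y_n]\cup[y_n',q_n]}|h_n|. \tag{12}$$

We show that the right side tends to zero. Put $f_n(\tau)=f(p_n+\tau/m_n)$ and $T_n=m_n(q_n-p_n)$, so that $T_n\to\infty$. For $\lambda=p_n+\sigma/m_n$ with $0\le\sigma\le4C_0$, formula (8) gives

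$$|h_n(\lambda)|\le\frac{\sqrt{4C_0}}\pi\int_0^{T_n}\left|\frac{f_n(\tau)-f_n(\sigma)}{\tau-\sigma}\right|\frac{d\tau}{\sqrt{\tau(1-\tau/T_n)}}.$$

Fix $K\ge8C_0$. By Lemma 5, the Lipschitz constant of $f_n$ on $[0,K]$ tends to zero, and so does the contribution of $\tau\le K$, uniformly in $\sigma$. Since $f$ is bounded, the rest is at most a constant times

$$\int_K^{T_n}\frac{d\tau}{\tau^{3/2}\sqrt{1-\tau/T_n}}=2\sqrt{\frac1K-\frac1{T_n}}\le\frac2{\sqrt K}.$$

Letting $n\to\infty$ and then $K\to\infty$ disposes of the left interval in (12). The right interval is treated in the same way if $c<1$. If $c=1$, it is the single point $q_n$, where $h_n=0$.

Thus $\operatorname{Im}A_n\to0$ uniformly in the upper half-plane, and so $A_n'\to0$ on its compact subsets.

Fix two real points $\lambda,\lambda'$, both less than $x_\star$ if $c=1$. The functions $\operatorname{Re}A_n$ are uniformly bounded, and for large $n$ their boundary values equal $f$ on fixed neighbourhoods of these points. By the Poisson formula, $\operatorname{Re}A_n(\lambda+i\delta)\to f(\lambda)$ as $\delta\downarrow0$, uniformly in large $n$, and likewise at $\lambda'$. For fixed $\delta$, the difference $A_n(\lambda+i\delta)-A_n(\lambda'+i\delta)$ tends to zero. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $f(\lambda)=f(\lambda')$. ∎

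**Convexity cannot simply be dropped.** Take $V=\lambda^2/2+K\chi$, where $\chi\ge0$ is smooth, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. The proof of Lemma 1(a) still applies. If a point $y\in[-1,1]$ belonged to $L$, then $\varphi(y)$ would be at most the mean of $\varphi$ on $[y-4,y-3]$. As in (3), $\int_3^4\log|t-r|\,dt-\log|r|$ is bounded below, so $V(y)$ would be bounded independently of $K$. The same holds for $R$.

For large $K$, therefore, no minimiser charges $[-1,1]$. Raising $V$ inside this interval then leaves the whole function $\Psi$ unchanged.

## 6. Small deviations of bulk eigenvalues around $x_\star$

The expansion of $\Psi$ around its zero contains a logarithm, as found for the Gaussian case in [1]. Because of this logarithm, the graph of $\partial_x\Psi(c,\cdot)$ lies on no analytic curve through $(x_\star,0)$. An analytic function of two variables is then determined by its values on that graph.

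**Lemma 6.** *Let $V\in\mathcal V$ be real-analytic, with equilibrium density $\rho$, and let $0<c<1$. There is a function $\Xi$, analytic near $(x_\star,0)$, such that $\alpha=\partial_x\Psi_V(c,x)$ satisfies*

$$\alpha\log|\alpha|=\Xi(x,\alpha) \tag{13}$$

*for all $x<x_\star$ close to $x_\star$. Moreover, $\Xi(x,0)=\pi^2\rho(x)\,(c-c_\star(x))$.*

*Proof.* We construct the fluid with a gap $(x,x+\ell)$. Fix a contour $\Gamma$ surrounding the unconstrained support, with $V$ holomorphic on and inside it. Put

$$r(z)=\sqrt{(z-a)(z-d)}\,\sqrt{\frac{z-x-\ell}{z-x}},\qquad M(z)=\frac1{2\pi i}\oint_\Gamma\frac{V'(\zeta)\,d\zeta}{r(\zeta)(\zeta-z)},$$

with $r(z)\sim z$ at infinity and $z$ inside $\Gamma$ in the second formula. The function $S=V'-Mr$ continues outside $\Gamma$ as $-r$ times the same contour integral. It behaves as $1/z$ at infinity exactly when

$$\frac1{2\pi i}\oint_\Gamma\frac{V'}{r}\,d\zeta=0,\qquad \frac1{2\pi i}\oint_\Gamma\frac{\zeta V'}{r}\,d\zeta=1. \tag{14}$$

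At $\ell=0$ these are the usual equations for the edges $a,d$ of the equilibrium measure [16, Ch. IV]. In that case $\pi\rho(\lambda)=M(\lambda)\sqrt{(\lambda-a)(d-\lambda)}$, and

$$M(\lambda)=\frac1\pi\int_a^d\frac{V'(\lambda)-V'(t)}{\lambda-t}\frac{dt}{\sqrt{(t-a)(d-t)}}>0,$$

because an analytic $V\in\mathcal V$ is strictly convex. The Jacobian of (14) with respect to $(a,d)$ is $\frac14M(a)M(d)(d-a)\ne0$. So (14) defines $a$ and $d$ as analytic functions of $(x,\ell)$ near $(x_\star,0)$.

For small $\ell>0$, $S$ is the resolvent of the probability density $M|r|/\pi$ on $[a,x]\cup[x+\ell,d]$. On these intervals $\varphi'=0$. Off them $\varphi'=Mr$, which is negative in the gap and just left of $a$, and positive just right of $d$. Convexity extends the last two signs to infinity. Thus (4) holds, and this density is the minimiser for its own left mass $\hat c(x,\ell)$.

By (6), its force on the barrier is

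$$\alpha=-\ell\,e(x,\ell),\qquad e(x,\ell)=\tfrac12M(x)^2(x-a)(d-x).$$

Here $e$ is analytic and $e(x,0)=\pi^2\rho(x)^2/2>0$. Hence $(x,\alpha)$ are analytic coordinates near $(x_\star,0)$. Appendix A shows that

$$\hat c(x,\ell)=c_\star(x)+\ell P_1(x,\ell)-P_2(x,\ell)\,\ell\log\ell,\qquad P_2(x,0)=\tfrac12\rho(x), \tag{15}$$

with $P_1$ and $P_2$ analytic.

Now $\hat c(x_\star,\ell)>c$ for small $\ell>0$, while $\hat c(x,0)<c$ for $x<x_\star$. So $\hat c(x,\ell)=c$ has a positive solution $\ell$ that tends to zero as $x\uparrow x_\star$. For this solution,

$$\alpha\log|\alpha|=\frac{e}{P_2}\,\big(c-c_\star(x)-\ell P_1\big)+\alpha\log e .$$

The right side, written in the coordinates $(x,\alpha)$, is the required function $\Xi$. ∎

*Proof of Theorem 2.* By reflection, we may assume that the interval lies to the left of $x_\star$. By continuity, $x_\star$ is also the zero of $\Psi_W(c',\cdot)$.

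Let $\gamma(x)<0$ be the common derivative of $\beta\Psi_V(c,\cdot)$ and $\beta'\Psi_W(c',\cdot)$. By (13),

$$\gamma\log|\gamma|=\beta\,\Xi_V(x,\gamma/\beta)+\gamma\log\beta=\beta'\,\Xi_W(x,\gamma/\beta')+\gamma\log\beta'. \tag{16}$$

As $x\uparrow x_\star$ we have $\gamma\to0$, and the first equality gives

$$x_\star-x\sim\frac{|\gamma|\log(1/|\gamma|)}{\beta\pi^2\rho_V(x_\star)^2}.$$

Along the graph of $\gamma$, the monomial $(x_\star-x)^j\gamma^k$ therefore has size $|\gamma|^{j+k}\log^j(1/|\gamma|)$. A nonzero convergent power series in these two variables is asymptotic to a single term: among its terms of lowest total degree, the one with the largest $j$. Such a series cannot vanish along the graph.

The last two expressions in (16) thus agree as analytic functions of two independent variables. Setting $\gamma=0$ gives, near $x_\star$,

$$\beta\,\rho_V\,(c-c_\star^V)=\beta'\rho_W\,(c'-c_\star^W).$$

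Integrating from $x_\star$ gives $\beta(c-c_\star^V)^2=\beta'(c'-c_\star^W)^2$. Taking square roots and differentiating yields $\sqrt\beta\,\rho_V=\sqrt{\beta'}\rho_W$ near $x_\star$.

Each density is positive and analytic inside its supporting interval, and vanishes at the ends. So the supports coincide and the identity holds throughout. Total mass gives $\beta=\beta'$, and then $c=c'$. Finally, $W-V$ is constant on the support by the equilibrium condition, and hence on $\mathbb R$ by analyticity. ∎

**Smoothness is not enough.** Let $V=\lambda^2/2$, and let $\nu\neq0$ be a smooth signed density of total mass zero, compactly supported in $(x_\star,\sqrt2)$. For small $\varepsilon$, the potential $W=V+\varepsilon U^\nu$ is smooth and convex.

For $x$ near $x_\star$, the Gaussian minimiser $\mu$ has density bounded below on the support of $\nu$. Then $\mu+\varepsilon\nu$ is a probability measure whose function $\varphi$ in the potential $W$ is that of $\mu$ in $V$. It is therefore the minimiser for $W$. Since $E_W[\mu+\varepsilon\nu]-E_V[\mu]$ does not depend on $\mu$, the two rate functions agree near $x_\star$.

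## 7. Potentials with the Gaussian rate function for the shifted index number

We now prove Theorem 3. Fix $V=\lambda^2/2$ and $|x|<\sqrt2$. The idea is to write the Gaussian fluid as a superposition of charged condensers, and then to dilate each condenser by its own factor.

### 7.1. The Gaussian fluid as a family of condensers

The constrained densities found in [1] can be written as

$$\rho_\alpha(\lambda)=\frac1\pi\sqrt{\Big(2-\lambda^2+\frac{2\alpha}{\lambda-x}\Big)_+},\qquad \alpha_-\le\alpha\le\alpha_+ .$$

Here $\alpha_-<0<\alpha_+$ are the values at which $(\lambda-x)(\lambda^2-2)=2\alpha$ has a double root. The left mass decreases continuously from 1 to 0 over this range. These densities satisfy (4), by the sign check in Lemma 6 with $M=1$ and its mirror image.

Set $t_1=-\alpha_-$ and $I=(0,t_1)$. Let $\mu_t$ have density $\rho_{-t}$. For $t\in I$ its support consists of

$$L_t=[a_t,x],\qquad R_t=[b_t,d_t],$$

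where $a_t<b_t<d_t$ are the roots of $(\lambda-x)(\lambda^2-2)+2t$. Implicit differentiation gives $a_t'<0$, $b_t'>0$ and $d_t'<0$. So $L_t$ grows from $[-\sqrt2,x]$, while $R_t$ shrinks from $[x,\sqrt2]$ to a point.

Put $D_t(z)=(z-a_t)(z-x)(z-b_t)(z-d_t)$. The signed measure $\omega_t=\partial_t\mu_t$ has density

$$\frac{\operatorname{sgn}(x-\lambda)}{\pi\sqrt{|D_t(\lambda)|}}\qquad\text{on }L_t\cup R_t,$$

total mass zero, and resolvent $-1/\sqrt{D_t(z)}$. Hence $U^{\omega_t}$ is constant on each of the two intervals and increases across the gap. By the maximum principle, it takes its global minimum on $L_t$ and its global maximum on $R_t$.

Write $\omega_t^-$ for the negative part of $\omega_t$, a positive measure on $R_t$. Since $\mu_{t_1}$ has no mass on the right, the right part of $\mu_0$ is $\int_I\omega_t^-\,dt$.

### 7.2. Deforming the condensers

Let $\tilde\omega_t$, $\tilde L_t$ and $\tilde R_t$ be the images of $\omega_t$, $L_t$ and $R_t$ under the dilation about $x$ by the factor $1+\varepsilon\psi(t)$. For small $\varepsilon$, the derivatives of the three moving edges keep their signs, so the intervals remain nested. Since $\omega_t$ has total mass zero, dilation does not change the two extreme values of its potential.

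Define

$$\nu=\int_I(\tilde\omega_t^--\omega_t^-)\,dt,\qquad T(\lambda)=\mathbf 1_{\lambda<x}\int_I\big(U^{\tilde\omega_t}-U^{\omega_t}\big)(\lambda)\,dt,$$

$$W=V+U^\nu+T. \tag{17}$$

The measure $\nu$ has total mass zero and compact support in $(x,\sqrt2)$. The function $T$ vanishes on a neighbourhood of $[-\sqrt2,\infty)$, because the two potentials in its integrand agree on $L_t\cap\tilde L_t$. Appendix B shows that $W$ is smooth and that $W''=1+O(\varepsilon)$ uniformly.

*Case $c\ge c_\star(x)$.* For $0\le t\le t_1$ put

$$\tilde\mu_t=\mu_0+\nu+\int_0^t\tilde\omega_s\,ds.$$

Its left part is positive with support $\tilde L_t$. Its right part is $\int_t^{t_1}\tilde\omega_s^-\,ds$, which is positive and carried by $\tilde R_t$. It has the same mass as $\mu_t$ on each side of the barrier.

With $\varphi_t=V-U^{\mu_t}$, definition (17) gives

$$W-U^{\tilde\mu_t}=\begin{cases}\varphi_{t_1}+\displaystyle\int_t^{t_1}U^{\tilde\omega_s}\,ds,&\lambda\le x,\\[3mm] \varphi_0-\displaystyle\int_0^tU^{\tilde\omega_s}\,ds,&\lambda\ge x.\end{cases}$$

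By nesting, every term in the first line attains its minimum throughout $\tilde L_t$. Every term in the second line, with its sign, attains its minimum throughout $\tilde R_t$. These minimum values do not depend on $\varepsilon$. So $\tilde\mu_t$ satisfies (4) for $W$, with the same $\kappa_\pm$ as $\mu_t$ has for $V$.

*Case $c\le c_\star(x)$.* Here $\alpha\ge0$, and $\rho_\alpha\ge\rho_0$ to the right of $x$. Thus $\rho_\alpha+\nu$ is a probability density with the same left mass as $\rho_\alpha$. Its function $\varphi$ in the potential $W$ is the Gaussian one plus $T$.

The Gaussian minima on both sides are attained in $[-\sqrt2,\infty)$, and $T$ vanishes near this half-line. Further to the left the new $\varphi$ is convex, so it has no lower value there. Again (4) holds with unchanged $\kappa_\pm$.

By (5), the convex functions $F_V(\cdot,x)$ and $F_W(\cdot,x)$ have a common finite subgradient at every point of $[0,1]$. They therefore differ by a constant. Subtracting their minima gives $\Psi_W(\cdot,x)=\Psi_V(\cdot,x)$.

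The left edge of $\tilde\mu_t$ is $x+(1+\varepsilon\psi(t))(a_t-x)$, so $W$ modulo constants determines $\varepsilon\psi$. The equilibrium measure of $W$ is $\mu_0+\nu$, with support $[-\sqrt2,\sqrt2]$. Its mean is

$$\varepsilon\int_I\psi(t)\int(\lambda-x)\,d\omega_t^-(\lambda)\,dt,$$

which is positive when $\varepsilon\psi$ is nonnegative and not identically zero. This completes the proof. ∎

## 8. Summary and future work

Among finite convex confining potentials on the line, the rate function of one bulk eigenvalue of known rank determines the potential, and with it all of $\Psi(c,x)$. If the potentials are also analytic, a one-sided neighbourhood of the typical position suffices, and it reveals $c$ and $\beta$ as well. The rate function of the SIN at a fixed barrier inside the semicircle does not even identify the semicircle law.

Several questions remain open. Theorem 1 gives no reconstruction algorithm or stability estimate, and it does not say which convex functions occur as $\Psi_V(c,\cdot)$. Lemma 5 uses the finiteness of $V$, so the Wishart and Jacobi ensembles need a different treatment of the endpoints. For non-convex potentials, a high barrier between wells can be invisible, but one may still ask whether a bulk eigenvalue determines the density of states. Finally, we do not know when the exact law of $\lambda_k$ at one finite $N$ determines the potential.

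## Appendix A. Deriving the expansion (15)

Split $\hat c(x,\ell)=\pi^{-1}\int_a^xM|r|\,d\lambda$ at $x-\delta$, with $\delta>0$ small and fixed. The integral over $[a,x-\delta]$ is analytic in $(x,\ell)$, as an affine change of variable shows. The remaining part is

$$\int_0^\delta G(x,\ell,t)\sqrt{\frac{t+\ell}t}\,dt,\qquad G=\frac1\pi M(x-t)\sqrt{(x-t-a)(d-x+t)}.$$

Here $G$ is analytic near $(x_\star,0,0)$, and $G(x,0,0)=\rho(x)$.

Substitute $t=\frac14(s+\ell^2/s)-\frac\ell2$. The integral becomes

$$\int_\ell^{s_1}G(x,\ell,t)\,(t+\ell)\,\frac{ds}s,\qquad s_1=\big(\sqrt\delta+\sqrt{\delta+\ell}\big)^2 .$$

For small $\delta$, expand $G\cdot(t+\ell)=\sum_{j,k\ge0}G_{jk}(x,\ell)\,s^j(\ell^2/s)^k$. The terms with $j\ne k$ integrate to

$$\sum_{j\ne k}G_{jk}(x,\ell)\,\frac{s_1^j(\ell^2/s_1)^k-\ell^{j+k}}{j-k}.$$

This series converges uniformly for small complex $\ell$ and $x-x_\star$, so it is analytic. The terms with $j=k$ give $\log(s_1/\ell)\sum_kG_{kk}\ell^{2k}$.

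Since $G_{00}=\frac\ell2\,G(x,\ell,-\ell/2)$, the last sum equals $\ell P_2(x,\ell)$, with $P_2$ analytic and $P_2(x,0)=\rho(x)/2$. Finally $\hat c(x,0)=c_\star(x)$, which gives (15).

## Appendix B. Smoothness of the potentials (17)

Choose $\chi\in C_c^\infty(I)$ equal to 1 on the support of $\psi$. Inserting $\chi(t)$ in the integrals defining $\nu$ and $T$ changes neither. On the support of $\chi$, the ranges of the three moving edges are separated from each other and from $x$, uniformly for small $\varepsilon$.

Consider the density of $\nu$, and the derivative $T'$ on $\lambda<x$. By the formulas for $\omega_t$ and its resolvent, each is locally in $\lambda$ of the form $Y(\lambda,\varepsilon)-Y(\lambda,0)$. Here $Y$ is either an integral of a smooth function or

$$Y(\lambda,\varepsilon)=\int k(t,\lambda,\varepsilon)\,\big(\pm(\lambda-\theta(t,\varepsilon))\big)_+^{-1/2}\,dt.$$

In this expression $k$ is smooth and compactly supported in $t$, $\theta$ is one moving edge, and the singular factor is zero where its argument is negative.

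Because $\partial_t\theta\ne0$, we may use $s=\pm(\lambda-\theta)$ as the integration variable. This gives $Y=\int_0^\infty\hat k(s,\lambda,\varepsilon)s^{-1/2}ds$, with $\hat k$ smooth and compactly supported in $s$. Hence $Y$ is jointly smooth in $(\lambda,\varepsilon)$.

It follows that $U^\nu$ and $T$ are smooth, with second derivatives $O(\varepsilon)$ on compact sets. For large $|\lambda|$, differentiating the logarithmic kernel bounds these second derivatives by $O(\varepsilon|\lambda|^{-3})$. Thus $\sup|W''-1|=O(\varepsilon)$.
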